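# OptiMirror: Playing Unknown Symmetric Games From Observation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is about a novice who repeatedly plays a symmetric zero-sum Markov game against an informed opponent and is never told the score. Earlier strategies for breaking even need the transition dynamics and the opponent's actions. We remove both requirements. Our algorithm, OptiMirror, sees only states and its own actions. With $A$ actions, a model class $\mathcal P$ and a loss class $\mathcal F$, its expected loss over $T$ episodes is $O(\sqrt{AT\ln|\mathcal P|}+\sqrt{T\ln|\mathcal F|})$. The bound does not depend on the number of states, the horizon, or any structural measure such as the eluder dimension. The method carries optimistic distribution matching from imitation learning to games, where the target is the mirror image of the learner's own play. When the opponent's actions are visible, the factor $A$ disappears. We prove lower bounds that match up to $\sqrt{\ln A}$ in the first case and up to a constant in the second. In particular, the $A\sqrt T$ bound of Feldman, Kalai and Tennenholtz for matrix games is optimal.

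## 1 Introduction

We study *playing games without observing payoffs*. A learner and an opponent have the same capabilities, but only the opponent knows what is rewarded. The learner receives no payoff feedback, so bandit and reinforcement learning algorithms cannot be run directly. Its only guide is the opponent's behavior, which the opponent may choose in order to mislead.

Feldman, Kalai and Tennenholtz [2] introduced this problem. Their copycat strategy loses $O(A\sqrt T)$ in any symmetric $A\times A$ matrix game. Recently, Ablin and Cohen [3] extended the problem to Markov games with known dynamics. Both works let the learner see the opponent's actions. To our knowledge, two questions have remained open. Can one break even in a large game with unknown dynamics, by watching states alone? And is the copycat bound the best possible?

We answer both, starting from the idea behind MobILE, the algorithm of Kidambi, Chang and Sun [1] for imitation from observation. MobILE matches an expert's state distribution against a class of discriminators. It subtracts a bonus from the discriminator, so that a mismatch is forgiven where it teaches the learner about the dynamics.

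A game has no fixed expert distribution, because the opponent adapts and both players move the same state. OptiMirror matches the distribution of play to *its own mirror image*. Our main lemma shows that the learner can always arrange for any failure of this match to be paid for in information.

**Our Contributions:**

1. From states alone, OptiMirror loses at most $\sqrt{26AT\ln|\mathcal P|}+\sqrt{2T\ln|\mathcal F|}$ (Theorem 1). This covers every finite two-player zero-sum Markov game in which seats are assigned by a coin flip.
2. If the opponent's actions are visible, the loss is at most $\sqrt{2T\ln|\Theta|}$ for a class $\Theta$ of games with unknown dynamics (Theorem 2). If they are hidden, the factor $\sqrt A$ is necessary (Theorem 4).
3. In matrix games, every learner can be made to lose $\Omega(\min\{T,A\sqrt T\})$ when $A\ge3$ (Theorem 5).

These results are statistical. We do not claim computational efficiency.

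### 1.1 Related Works

**Games without payoffs.** The results of [2, 3] can be viewed as instances of Blackwell approachability [4]. Approachability in unknown games, or against an unknown set of opponent actions, is studied in [5, 6]. The general bounds there have order $T^{3/4}$ and $T^{2/3}$ and concern repeated one-step games. Yu et al. [7] use optimism for approachability in tabular Markov games with visible actions. Their bounds grow with the number of states.

**Unknown Markov games.** With payoffs observed and opponent actions hidden, tabular guarantees appear in [8, 9]. Guarantees for large state spaces, such as [10], use payoffs and an eluder-type dimension. Theorem 1 needs neither in symmetric games.

**Imitation from observation.** MobILE [1] has a bound in terms of a worst-case information gain, which is small for structured models. FAIL [11] explores one step at a time and has no such dependence. Both imitate a fixed expert who does not affect the learner's state. Running exponential weights over costs goes back to [12].

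**Information-based exploration.** The form of our min-max program, and its analysis by duality, come from [13, 14, 15]. Versions for partly adversarial environments appear in [16, 17]; see also [9]. These works reduce regret to a complexity measure. Our contribution is to bound that measure for all symmetric games. The proof uses Karmarkar's potential [18] in the role of inverse gap weighting [19], and a variant of the Hellinger chain rule [20]. Theorem 2 tilts a posterior as in [21], but toward games in which the learner is losing.

## 2 Setting

A game has a finite state space $\mathcal S$, an initial state $s_0$, a horizon $H$, and actions $[A]$ for each player, with $A\ge2$. At step $h=0,\dots,H-1$, the learner and the opponent simultaneously choose $a_h$ and $b_h$. Then $s_{h+1}\sim P^\star(\cdot|s_h,a_h,b_h)$. At the end, the learner pays the opponent $f^\star(s_1,\dots,s_H)\in[-1,1]$.

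The learner knows a *mirror* $\sigma:\mathcal S\to\mathcal S$ that exchanges the roles of the players. It satisfies $\sigma\circ\sigma=\mathrm{id}$ and $\sigma s_0=s_0$. A kernel $P$ is *symmetric*, and a loss $f$ is *antisymmetric*, if
$$P(\sigma s'|\sigma s,b,a)=P(s'|s,a,b),\qquad f(\sigma s_1,\dots,\sigma s_H)=-f(s_1,\dots,s_H).$$

Within an episode the learner sees only the *history* $x_h=(s_0,a_0,s_1,\dots,a_{h-1},s_h)$. We write $\tau=x_H$. A policy $\pi$ maps histories to distributions over actions. The opponent is arbitrary. It knows the game and the learner's algorithm, and it sees all past states and actions. The game has value zero, so we define
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tf^\star(\tau_t).$$

An *environment* $Q$ specifies a next-state law $Q(\cdot|x,a)$ for each history and action. We write $\mathbb P^{\pi,Q}$ and $\mathbb E^{\pi,Q}$ for the law of $\tau$ and its expectation. Let $\mathcal E(P)$ be the set of environments that an opponent can create under $P$:
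$$Q(\cdot|x,a)=\sum_b q(b|x)\,P(\cdot|s,a,b).\tag{1}$$
Here $s$ is the last state of $x$, and each $q(\cdot|x)$ is an arbitrary distribution on $[A]$.

### 2.1 Function Approximation Setup

**Assumption 1.** The learner is given a finite class $\mathcal P$ of symmetric kernels and a finite class $\mathcal F$ of antisymmetric losses with values in $[-1,1]$. We have $P^\star\in\mathcal P$ and $f^\star\in\mathrm{conv}(\mathcal F)$.

The classes may be exponentially large. Losses need not be additive over steps, and there is no class of opponent policies.

## 3 Algorithm

> **Algorithm 1: OptiMirror**
>
> **Require:** $\mathcal P$, $\mathcal F$, step sizes $\eta,\beta$. Set $\epsilon=1-e^{-\eta^2}$.
>
> Let $w_1$ and $u_1$ be uniform on $\mathcal P$ and $\mathcal F$. For $t=1,\dots,T$:
>
> 1. **Discriminator:** set $f_t=\sum_{f}u_t(f)f$.
> 2. **Optimistic min-max:** find $(\pi_t,g_t)$ solving (2).
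> 3. **Play** $\pi_t$ and observe $\tau_t$.
> 4. **Update:** set $w_{t+1}=g_t(\cdot|\tau_t)$ and $u_{t+1}(f)\propto u_t(f)e^{\beta f(\tau_t)}$.

The second step solves
$$\min_{\pi,g}\ \max_{P\in\mathcal P,\ Q\in\mathcal E(P)}\ \mathbb E^{\pi,Q}\big[f_t(\tau)-B_g(P,\tau)\big],\qquad B_g(P,\tau)=\frac1\eta\ln\frac{g(P|\tau)}{w_t(P)}.\tag{2}$$
Here $g$ ranges over maps from complete histories to distributions on $\mathcal P$ with all weights at least $\epsilon/|\mathcal P|$. After a change of variables, (2) is a finite-dimensional convex program (Appendix A.2).

### 3.1 Components of OptiMirror

**Model learning.** The learner cannot compute likelihoods, since they depend on hidden actions. It instead chooses an update rule $g$ together with its policy. The rule must work against every behavior of the opponent.

**Bonus.** The bonus is the increase in the log-weight of the model that generated the episode, divided by $\eta$. For the true model, the bonuses telescope to at most $\ln|\mathcal P|/\eta$.

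**Discriminator.** Every candidate loss can be evaluated on the observed states. The weights $u_t$ favor candidates under which the learner has been losing. A distribution of play that equals its mirror image has expected loss zero under all of them.

### 3.2 Exploration And Mirroring Tradeoff

MobILE controls its optimistic objective by substituting the expert's policy. We cannot substitute the opponent's policy, because the opponent responds to ours.

We show that for every *forecast* $O$ of the environment, there is one policy $\pi$ such that
$$\mathbb E^{\pi,Q}f\le\sqrt{24A\cdot\mathrm{KL}(\mathbb P^{\pi,Q}\,\|\,\mathbb P^{\pi,O})}$$
for all symmetric $P$, all $Q\in\mathcal E(P)$ and all antisymmetric $f$ bounded by one. Thus either the episode is nearly fair, or the forecast is wrong on histories that the learner actually visits. In the second case the bonus offsets the loss. Errors in unvisited parts of the game never need correcting.

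## 4 Analysis

We begin with three examples of the setting.

**Example 1 (Matrix games).** Let $H=1$ and $s_1=(a_0,b_0)$, and let $\sigma$ swap the coordinates. Then $|\mathcal P|=1$. Every skew-symmetric matrix with entries in $[-1,1]$ is in the convex hull of $2^{A(A-1)/2}$ sign matrices. This is the setting of [2].

**Example 2 (Random seats).** Take any finite zero-sum Markov game with kernel $\bar P$, and start each episode by assigning seats with a fair coin. Record the learner's seat in the state. Transitions follow $\bar P(\cdot|s,a,b)$ in the first seat and $\bar P(\cdot|s,b,a)$ in the second. The mirror changes the seat, which reverses the sign of the loss.

**Example 3 (Imitation).** Let the players act in separate copies of one MDP, let $\sigma$ swap the copies, and let the loss be the difference of their average state costs. This is imitation from observation with a fresh demonstration in each episode. The demonstrator may change its policy adversarially.

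### 4.1 Regret Bound

**Theorem 1 (Main result).** *Under Assumption 1, run Algorithm 1 with $\eta=\sqrt{\ln|\mathcal P|/((6A+1)T)}$ and $\beta=\sqrt{2\ln|\mathcal F|/T}$. If $|\mathcal P|=1$, take any $\eta>0$. Against every opponent,*
$$\mathrm{Reg}_T\le\sqrt{26AT\ln|\mathcal P|}+\sqrt{2T\ln|\mathcal F|}.$$

All proofs are in Appendix A. In Example 1, the theorem recovers the $O(A\sqrt T)$ bound of [2].

Now suppose that the learner also sees the opponent's actions. A weaker symmetry then suffices.

**Assumption 2.** The true game lies in a known finite set $\Theta$ of games $(P_\theta,f_\theta)$, where $f_\theta\in[-1,1]$ may depend on both players' actions. There is a known finite set $\Pi$, each element of which specifies a policy for either player. The expected loss when the learner uses $\pi$ and the opponent uses $\nu$ satisfies
$$V_\theta(\pi,\nu)=-V_\theta(\nu,\pi)\qquad\text{for all }\theta\in\Theta,\ \pi,\nu\in\Pi.$$
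In each episode, the opponent privately chooses an element of $\Pi$, possibly at random and depending on earlier episodes.

Games with a known mirror satisfy this with no restriction on the opponent. Take all deterministic history-dependent policies, and let the opponent apply them to the mirrored history. The assumption also covers games whose values are antisymmetric only over Markov policies, played against Markov opponents, as considered in [3].

**Theorem 2 (Visible actions).** *Under Assumption 2, a learner that sees states and both players' actions can guarantee $\mathrm{Reg}_T\le\sqrt{2T\ln|\Theta|}$.*

**Corollary 3 (Discrete games).** *Suppose there are $S$ states, the dynamics are unknown, and the loss is an average of $H$ unknown stage losses in $[-1,1]$.*

- *For symmetric dynamics and stage losses $c(s)=-c(\sigma s)$, regret $O(SA^{3/2}\sqrt{T\ln(2SHT)})$ is achievable from states alone.*
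- *For stage losses $c(s,a,b)$ and the symmetry and opponents of Assumption 2, regret $O(SA\sqrt{T\ln(2SHT)})$ is achievable with visible actions.*

### 4.2 Lower Bounds and the Exponential Gap between Visible and Hidden Actions

The first lower bound adapts the reduction in [1]. Watching an expert's outcomes in a bandit problem reveals the best mean, but not the best arm.

**Theorem 4.** *For all $A\ge2$, $m\ge1$ and $T\ge mA$, there are classes with $H=2$, $|\mathcal P|=A^m$ and $|\mathcal F|=1$ with the following property. For every learner that does not see the opponent's actions, some game and opponent give*
$$\mathrm{Reg}_T\ge\frac1{24}\sqrt{\frac{AT\ln|\mathcal P|}{\ln A}}.$$

For the same classes, Theorem 2 gives $\sqrt{2Tm\ln A}$. Hiding the actions therefore raises the dependence on $A$ from logarithmic to polynomial.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that the following holds for all integers $1\le n\le\min\{\sqrt T,(A-1)/2\}$. There is a set of at most $6^{n^2}$ skew-symmetric $A\times A$ matrices, with entries in $[-1,1]$, such that every learner who sees actions but not payoffs has $\mathrm{Reg}_T\ge c_0n\sqrt T$ for some matrix in the set and some opponent.*

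So the term $\sqrt{T\ln|\mathcal F|}$ in Theorem 1, and the bound in Theorem 2, cannot be improved in general. Together with [2], the theorem shows that the minimax loss in matrix games with $A\ge3$ has order $\min\{T,A\sqrt T\}$.

**Remark (The mirror must be known when actions are hidden).** Let $H=1$, let $a,b,\theta\in\{0,1\}$, and let $s_1=(a,b\oplus\theta)$. Take the loss $\mathbf 1\{b=\theta\}-\mathbf 1\{a=\theta\}$. This game is symmetric under $(x,y)\mapsto(y\oplus\theta,x\oplus\theta)$. If the opponent always plays $\theta$, the learner sees $(a,0)$ for either value of $\theta$. For one of them it loses at least $T/2$.

## 5 Conclusions

In a symmetric game, a player can break even without seeing payoffs or opposing actions and without knowing the dynamics. Beyond the mirror, it needs only realizable classes of models and losses. The reason is that it can make every departure from symmetry informative.

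The program (2) has size exponential in $H$, and an efficient implementation is left open. We also leave a gap of $\sqrt{\ln A}$ between Theorems 1 and 4, and we do not claim that Corollary 3 is tight.

## A Analysis of Algorithm 1 and the Remaining Proofs

Write $D^2(K,K')=\sum_y(\sqrt{K(y)}-\sqrt{K'(y)})^2$. We use the standard facts that $D$ is a metric, that $D^2$ is jointly convex, and that $D^2\le\mathrm{KL}$.

### A.1 The Mirror Lemma

We start with one step. For a distribution $p$ on $[A]$ and distributions $(O_a)_{a\in[A]}$, write $pO=\sum_ap_aO_a$.

**Lemma 6.** *Let $(O_a)$ and $(O'_a)$ be two families of $A$ distributions on $\mathcal S$. There are distributions $p,p'$ on $[A]$ such that, for all families $(Q_a)$ and $(Q'_a)$ whose convex hulls intersect,*
$$D^2(pO,p'O')\le2A(e+e'),$$
*where $e=\sum_ap_aD^2(Q_a,O_a)$ and $e'=\sum_ap'_aD^2(Q'_a,O'_a)$. If $O'_a=O_a\circ\sigma$ for all $a$, one can take $p=p'$.*

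*Proof.* The function $G(p,p')=D^2(pO,p'O')$ is continuous and convex. If its minimum is zero, take a minimizer. Otherwise, take $(p,p')$ minimizing
$$2A\ln G(p,p')-\sum_a\ln p_a-\sum_a\ln p'_a .$$
This potential tends to infinity at the boundary, so a minimizer exists and has positive coordinates. Let $G_0=G(p,p')$.

Choose distributions $\alpha,\alpha'$ with $\alpha Q=\alpha'Q'$. Put $R=\sum_a\alpha_a/p_a$ and $R'=\sum_a\alpha'_a/p'_a$. Move a fraction $t$ of the way from $(p,p')$ to $(\alpha,\alpha')$. By convexity, $G$ there is at most $G_0+t(G(\alpha,\alpha')-G_0)$. Substituting this gives an upper bound on the potential that is tight at $t=0$. Its right derivative at zero must therefore be nonnegative:
$$2A\Big(\frac{G(\alpha,\alpha')}{G_0}-1\Big)-(R+R'-2A)\ge0 .$$
That is, $(R+R')G_0\le2A\,G(\alpha,\alpha')$.

Next, $\alpha_a\le Rp_a$ and $\alpha'_a\le R'p'_a$. The triangle inequality, convexity and Cauchy–Schwarz give
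$$\sqrt{G(\alpha,\alpha')}\le D(\alpha O,\alpha Q)+D(\alpha'Q',\alpha'O')\le\sqrt{Re}+\sqrt{R'e'}\le\sqrt{(R+R')(e+e')}.$$
Combining the two bounds proves the inequality.

If $O'_a=O_a\circ\sigma$, then $G(p,p')=G(p',p)$. Replacing both arguments by $(p+p')/2$ increases neither $G$ nor the logarithmic barrier. So in both cases a minimizer with $p=p'$ exists. ∎

**Lemma 7 (Mirror lemma).** *For every environment $O$, there is a policy $\pi$ such that, for every symmetric $P$, every $Q\in\mathcal E(P)$ and every antisymmetric $f$ with $|f|\le1$,*
$$\big(\mathbb E^{\pi,Q}f\big)^2\le24A\cdot\mathrm{KL}(\mathbb P^{\pi,Q}\,\|\,\mathbb P^{\pi,O}).$$

*Proof.* A history has no mirror image, since it lacks the opponent's actions. We let the learner privately invent substitutes $a'_h$.

*Step 1: the policy.* An *extended history* is a sequence
$$z=\big(s_0,(a_0,a'_0,s_1),\dots,(a_{h-1},a'_{h-1},s_h)\big).$$
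Its mirror image $\bar z$ swaps each $a_i$ with $a'_i$ and applies $\sigma$ to each state. Deleting the primed actions gives a history $x(z)$.

From each pair $\{z,\bar z\}$ of length $h<H$, select one member $z$. Apply Lemma 6 to
$$O_a(s')=O(s'|x(z),a),\qquad O'_a(s')=O(\sigma s'|x(\bar z),a),$$
and set $p_z=p$ and $p_{\bar z}=p'$. If $z=\bar z$, the last claim of Lemma 6 makes this consistent.

For every $z$, factor
$$p_z(a)\,O(s'|x(z),a)=m_z(s')\,r_z(a|s')$$
into a marginal and a conditional distribution. Fix the conditional arbitrarily where the marginal is zero.

At $z$, the learner plays $a\sim p_z$, observes $s'$, and privately draws $a'\sim r_{\bar z}(\cdot|\sigma s')$. By Lemma 10, this procedure is equivalent in every environment to a policy $\pi$. It depends only on $O$ and $\sigma$.

*Step 2: one transition.* In an environment $Q$, the extended history grows according to
$$K^Q_z(a,a',s')=p_z(a)\,Q(s'|x(z),a)\,r_{\bar z}(a'|\sigma s').$$
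Define the mirrored kernel $\bar K^Q_z(a,a',s')=K^Q_{\bar z}(a',a,\sigma s')$, and let
$$e(z)=\sum_ap_z(a)\,D^2\big(Q(\cdot|x(z),a),\,O(\cdot|x(z),a)\big).$$
Summing over $a'$ shows that $D^2(K_z^Q,K_z^O)=e(z)$. Likewise, $D^2(\bar K_z^Q,\bar K_z^O)=e(\bar z)$.

Under both $K_z^O$ and $\bar K_z^O$, the conditional law of $(a,a')$ given $s'$ is $r_z(a|s')\,r_{\bar z}(a'|\sigma s')$. Hence
$$D^2(K_z^O,\bar K_z^O)=D^2(m_z,\,m_{\bar z}\circ\sigma).$$

Now let $Q$ have the form (1) with $P$ symmetric. Write $x=x(z)$ and $\bar x=x(\bar z)$, and let $s$ be the last state of $x$. Symmetry gives
$$\sum_aq(a|\bar x)\,Q(s'|x,a)=\sum_{a,b}q(a|\bar x)\,q(b|x)\,P(s'|s,a,b)=\sum_bq(b|x)\,Q(\sigma s'|\bar x,b).$$
So the families $Q(\cdot|x,a)$ and $Q(\sigma\,\cdot\,|\bar x,b)$ have intersecting convex hulls. Lemma 6 yields
$$D^2(m_z,m_{\bar z}\circ\sigma)\le2A\big(e(z)+e(\bar z)\big).$$
Both sides are unchanged when $z$ and $\bar z$ are swapped, so this holds for both members of the pair. By the triangle inequality and $A\ge2$,
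$$D^2(K_z^Q,\bar K_z^Q)\le(\sqrt2+\sqrt{2A})^2\big(e(z)+e(\bar z)\big)\le6A\big(e(z)+e(\bar z)\big).\tag{3}$$

*Step 3: the whole episode.* Let $\Lambda(z)$ be the probability of $z$ in environment $Q$, and let $\bar\Lambda(z)=\Lambda(\bar z)$. These two processes start at $s_0$ and have kernels $K^Q$ and $\bar K^Q$. Antisymmetry gives $\mathbb E_{\bar\Lambda}f=-\mathbb E_\Lambda f$, so $|\mathbb E_\Lambda f|\le\mathrm{TV}(\Lambda,\bar\Lambda)$. By Lemma 9 and (3),
$$\mathrm{TV}(\Lambda,\bar\Lambda)^2\le12A\sum_z\min\{\Lambda(z),\Lambda(\bar z)\}\big(e(z)+e(\bar z)\big)\le24A\sum_z\Lambda(z)e(z),$$
where the sums run over lengths $0,\dots,H-1$. Finally, $D^2\le\mathrm{KL}$ and the chain rule for KL give
$$\sum_z\Lambda(z)e(z)\le\mathbb E^{\pi,Q}\sum_{h=0}^{H-1}\mathrm{KL}\big(Q(\cdot|x_h,a_h)\,\|\,O(\cdot|x_h,a_h)\big)=\mathrm{KL}(\mathbb P^{\pi,Q}\,\|\,\mathbb P^{\pi,O}).$$
∎

### A.2 Proof of Theorem 1

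**Lemma 8 (Optimism).** *For every $\eta>0$, the minimum in (2) is attained and is at most $(6A+1)\eta$.*

*Proof.* Write $\mathbb P^{\pi,Q}(\tau)=y(\tau)Q(\tau)$ with $y=y_\pi$, as in Lemma 10. Use the variables $\psi(P,\tau)=y(\tau)g(P|\tau)$. They range over a polytope: $y=\sum_P\psi(P,\cdot)$ must lie in the polytope of policies, and $\psi(P,\tau)\ge\epsilon y(\tau)/|\mathcal P|$.

For fixed $(P,Q)$, the objective is
$$\sum_\tau Q(\tau)\Big[y(\tau)f_t(\tau)+\frac1\eta\,y(\tau)\ln\frac{y(\tau)w_t(P)}{\psi(P,\tau)}\Big],$$
where terms with $y(\tau)=0$ vanish. It is convex in $\psi$, by joint convexity of relative entropy. It is continuous because $1\le y/\psi\le|\mathcal P|/\epsilon$ wherever $y>0$. It is also linear in the vector $(Q(\tau))_\tau$. By Lemma 10, the maximum may therefore be restricted to finitely many pairs $(P,Q)$.

The minimum is thus attained. By the minimax theorem, it suffices to find a good $(\pi,g)$ against each distribution $\mu$ on these pairs.

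Let $\mu(P)$ denote the marginal. For $\mu(P)>0$, let $Q_P$ be the conditional mixture of environments given $P$. By Lemma 10, $Q_P\in\mathcal E(P)$, and $O(\tau)=\sum_P\mu(P)Q_P(\tau)$ defines an environment. Take $\pi$ from Lemma 7 for this $O$. Where $O(\tau)>0$, take
$$g(P|\tau)=(1-\epsilon)\frac{\mu(P)Q_P(\tau)}{O(\tau)}+\frac\epsilon{|\mathcal P|},$$
and take $g$ uniform elsewhere.

Put $k_P=\mathrm{KL}(\mathbb P^{\pi,Q_P}\|\mathbb P^{\pi,O})$, which is finite. Since $\ln(1-\epsilon)=-\eta^2$, the average bonus is at least
$$-\eta+\frac1\eta\Big(\sum_P\mu(P)\ln\frac{\mu(P)}{w_t(P)}+\sum_P\mu(P)k_P\Big)\ge-\eta+\frac1\eta\sum_P\mu(P)k_P .$$
The function $f_t$ is antisymmetric, so Lemma 7 gives
$$\mathbb E^{\pi,Q_P}f_t\le\sqrt{24Ak_P}\le6A\eta+k_P/\eta.$$
Averaging over $P$ and subtracting the bonus proves the claim. ∎

*Proof of Theorem 1.* Condition on the learner's observations before episode $t$. Let $q_t(\cdot|x)$ be the conditional law of the opponent's next action given the current history $x$, defined arbitrarily if $x$ has probability zero. Given this information, the learner's next action is independent of the opponent's. So $\tau_t$ has law $\mathbb P^{\pi_t,Q_t}$ for some $Q_t\in\mathcal E(P^\star)$.

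By Lemma 8 and the update of $w_t$,
$$\mathbb E f_t(\tau_t)\le(6A+1)\eta+\frac1\eta\,\mathbb E\ln\frac{w_{t+1}(P^\star)}{w_t(P^\star)}.$$
Summing over $t$ gives
$$\mathbb E\sum_tf_t(\tau_t)\le(6A+1)\eta T+\frac{\ln|\mathcal P|}\eta=2\sqrt{(6A+1)T\ln|\mathcal P|}\le\sqrt{26AT\ln|\mathcal P|}.$$
If $|\mathcal P|=1$, the bonus is zero and (2) does not depend on $\eta$. Lemma 8 then shows that its value is at most zero, so the same bound holds.

For gains in $[-1,1]$, exponential weights satisfies [23, Theorem 2.2]
$$\max_{f\in\mathcal F}\sum_tf(\tau_t)-\sum_tf_t(\tau_t)\le\sqrt{2T\ln|\mathcal F|}$$
on every sequence, with our choice of $\beta$. The maximum is at least $\sum_tf^\star(\tau_t)$, since $f^\star\in\mathrm{conv}(\mathcal F)$. Adding the two bounds completes the proof. ∎

### A.3 Proof of Theorem 2

Here $\tau$ includes both players' actions. Write $P_\theta(\tau)=\prod_hP_\theta(s_{h+1}|s_h,a_h,b_h)$, and let $\theta^\star$ index the true game. Define
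$$W_t(\theta)=\prod_{k<t}P_\theta(\tau_k)\,e^{\beta f_\theta(\tau_k)}.$$
The matrix $\sum_\theta W_t(\theta)V_\theta$ is skew-symmetric, so it has value zero. The learner privately draws $\pi_t$ from a distribution $\rho_t$ on $\Pi$ such that
$$\mathbb E_{\pi\sim\rho_t}\sum_\theta W_t(\theta)V_\theta(\pi,\nu)\le0\qquad\text{for all }\nu\in\Pi.\tag{4}$$
If $|\Theta|=1$, this already proves the claim.

Otherwise, let $Z_t(\theta)=W_t(\theta)/\prod_{k<t}P_{\theta^\star}(\tau_k)$. The denominator is positive almost surely. Condition on the past, on $\pi_t$, and on the opponent's choice $\nu_t$. The probability of $\tau$ in game $\theta$ is $P_\theta(\tau)$ times a policy factor that does not depend on $\theta$. Hence
$$\mathbb E\Big[\frac{P_\theta(\tau_t)}{P_{\theta^\star}(\tau_t)}e^{\beta f_\theta(\tau_t)}\Big]\le\mathbb E_\theta^{\pi_t,\nu_t}e^{\beta f_\theta}\le\cosh\beta+V_\theta(\pi_t,\nu_t)\sinh\beta .$$
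The last step uses convexity of the exponential on $[-\beta,\beta]$.

Multiply by $Z_t(\theta)$, sum over $\theta$, and average over $\pi_t$, which is independent of $\nu_t$ given the past. By (4), the expectation of $\sum_\theta Z_t(\theta)$ grows by a factor of at most $\cosh\beta\le e^{\beta^2/2}$ per episode. Therefore
$$\mathbb E\exp\Big(\beta\sum_tf_{\theta^\star}(\tau_t)\Big)=\mathbb E Z_{T+1}(\theta^\star)\le|\Theta|e^{\beta^2T/2}.$$
Apply Jensen's inequality and set $\beta=\sqrt{2\ln|\Theta|/T}$. ∎

### A.4 Proof of Corollary 3

A game is described by $O(S^2A^2)$ transition probabilities and stage losses. Partition this parameter space into cubes of side $1/(SHT^2)$. From each cube that contains a game with the required symmetry, select one such game. The selected classes have log-size $O(S^2A^2\ln(2SHT))$. Run the learner of Theorem 1 or Theorem 2 with these classes.

Fix both players' strategies, and replace the true game by its representative. Each transition law changes by at most $1/(HT^2)$ in total variation. So the law of the entire interaction changes by at most $1/T$, which changes the expected total loss by at most $2$. Replacing the stage losses changes it by at most $1$. The theorems apply to the representative, and the bounds follow. ∎

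### A.5 Proof of Theorem 4

Let $\Delta=\frac16\sqrt{mA/T}$, and index the models by $\theta\in[A]^m$. The first transition draws a uniform context $i\in[m]$, which $\sigma$ fixes. The second leads to $(i,y,y')$, where the two bits are independent and
$$y\sim\mathrm{Ber}\big(\tfrac12+\Delta\mathbf 1\{a=\theta_i\}\big),\qquad y'\sim\mathrm{Ber}\big(\tfrac12+\Delta\mathbf 1\{b=\theta_i\}\big).$$
The mirror swaps the bits, and the loss is $y'-y$. The opponent always plays $\theta_i$. The expected loss in an episode is then $\Delta$ times the probability that the learner misses $\theta_i$.

Fix $i$ and the other coordinates of $\theta$. Let $\mathbb P_k$ be the law of the learner's observations when $\theta_i=k$. Define an auxiliary law $\mathbb P_0$ in which, in context $i$, the bit $y$ has mean $1/2$ for every action while $y'$ keeps mean $1/2+\Delta$.

Let $N_k$ count plays of $k$ in context $i$, so that $\sum_k\mathbb E_0N_k=T/m$. The chain rule gives
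$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0N_k\le4\Delta^2\,\mathbb E_0N_k .$$
Let $\pi_t(k|i)$ be the probability, given earlier episodes, that the learner plays $k$ in episode $t$ if the context is $i$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_k\mathbb E_k\pi_t(k|i)\le\frac1A+\frac1A\sum_k\sqrt{2\Delta^2\mathbb E_0N_k}\le\frac1A+\Delta\sqrt{\frac{2T}{mA}}<\frac34 .$$
Thus, for uniform $\theta$, each episode has expected loss at least $\Delta/4$. Some $\theta$ therefore has regret at least $\Delta T/4=\sqrt{mAT}/24$. ∎

### A.6 Proof of Theorem 5

We embed $n^2$ games of rock–paper–scissors in $2n+1$ actions, each with one hidden bit. The opponent exploits a bit by revealing it slowly, a technique from repeated games with incomplete information [22]. The construction lets it exploit the bits in sequence, although they share actions.

**The matrices.** The actions are $\mathsf P$, $\mathsf R_1,\dots,\mathsf R_n$ and $\mathsf S_1,\dots,\mathsf S_n$. Any further actions are copies of $\mathsf P$. Let $M(b,a)$ be the gain of action $b$ against action $a$. Set
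$$M(\mathsf P,\mathsf R_i)=M(\mathsf S_j,\mathsf P)=1,\qquad M(\mathsf R_i,\mathsf S_j)=v_{ij},$$
$$M(\mathsf R_i,\mathsf R_{i'})=2\ \text{ for }i>i',\qquad M(\mathsf S_j,\mathsf S_{j'})=\zeta_j\ \text{ for }j>j',$$
and extend by skew-symmetry.

The parameters are independent. Each $v_{ij}$ equals $1$, $2$ or $-6$ with probabilities $\frac14,\frac14,\frac12$, so its mean is $-\frac94$. Each $\zeta_j$ is uniform on $\{9,-27\}$, so its mean is $-9$. There are at most $3^{n^2}2^n\le6^{n^2}$ matrices. We divide by $27$ at the end.

**The opponent.** Use $n^2$ phases of $\ell=\lfloor T/n^2\rfloor$ rounds, indexed by $(j,i)$ in lexicographic order. The *flags* of phase $(j,i)$ are $\zeta_j$ and $\mathbf 1\{v_{ij}>0\}$. The phase is *active* if $\zeta_j=9$ and $v_{ij}>0$, which has probability $1/4$. Let $\mathbb E_t$ condition on the opponent's actions before round $t$ and on the flags of all phases begun so far.

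Outside active phases, the opponent plays an optimal strategy of the skew-symmetric matrix $\mathbb E_tM$. Its conditional expected gain is then nonnegative.

In an active phase, write $v=v_{ij}=(3+\xi)/2$ with $\xi=\pm1$. Put $\bar v=\mathbb E_tv\in[1,2]$, $\bar\xi=\mathbb E_t\xi$, $U=1-\bar\xi^2$ and $\delta=10^{-3}/\sqrt\ell$. The opponent plays $(\mathsf R_i,\mathsf P,\mathsf S_j)$ with probabilities
$$\frac{(1,\bar v,1)}{2+\bar v}+\lambda(1,0,-1),\qquad\lambda=\delta(\xi-\bar\xi)-\frac{\delta U}8 .$$
Since $|\lambda|\le3\delta$, each probability is at least $1/5$.

This strategy never uses parameters of future phases. Under $\mathbb E_t$, the variables $v_{i'j}$ with $i'>i$ and $\zeta_{j'}$ with $j'>j$ therefore keep their prior laws. Also, $\bar\xi=0$ when the phase begins. The learner's action depends only on earlier opponent actions and independent randomness. So it suffices to bound the conditional gain against each fixed action.

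**Gain in an active round.** Against $\mathsf R_i$ or $\mathsf S_j$, the conditional gain is
$$\mathbb E_t[\lambda v]=\frac{\delta U}2-\frac{\delta U\bar v}8\ge\frac{\delta U}4 .$$
Against $\mathsf P$, it is $-2\,\mathbb E_t\lambda=\delta U/4$.

For the other actions, first omit the term in $\lambda$. The conditional gain, multiplied by $2+\bar v$, is bounded as follows.

| Learner's action | Lower bound |
|---|---|
| $\mathsf R_{i'}$, $i'<i$ | $2+\bar v-2\ge1$ |
| $\mathsf R_{i'}$, $i'>i$ | $-2+\bar v+\frac94\ge1$ |
| $\mathsf S_{j'}$, $j'\ne j$ | $-6-\bar v+9\ge1$ |

The last row uses $\mathbb E_tM(\mathsf S_j,\mathsf S_{j'})=9$, which holds for both earlier and later $j'$. Restoring $\lambda$ changes the gain by at most $2\cdot27\cdot3\delta$. It remains at least $\frac14-162\delta\ge\delta/4$. So every action of the learner loses at least $\delta U/4$.

**The bit stays hidden.** Within an active phase, $\bar\xi$ is a martingale. The conditional covariance of $\xi$ with $\mathbf 1\{b_t=b\}$ is $\delta U$ for $b=\mathsf R_i$, is $-\delta U$ for $b=\mathsf S_j$, and is zero for $b=\mathsf P$. The conditional second moment of each increment is therefore
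$$\sum_{b\in\{\mathsf R_i,\mathsf P,\mathsf S_j\}}\frac{\mathrm{Cov}_t(\xi,\mathbf 1\{b_t=b\})^2}{\mathbb P_t(b_t=b)}\le10\delta^2 .$$
Given that the phase is active, $\mathbb EU\ge1-10\ell\delta^2\ge1/2$ throughout it.

Summing over phases and rounds, the expected loss is at least
$$n^2\cdot\frac14\cdot\ell\cdot\frac\delta8=\frac{n^2\sqrt\ell}{32000}\ge\frac{n\sqrt T}{32000\sqrt2}.$$
Some fixed matrix attains at least this average. Dividing by $27$ completes the proof. ∎

## B Auxiliary Lemmas

**Lemma 9 (Chain rule).** *Let $\Lambda,\Lambda'$ be the laws of two processes on a finite tree of depth $H$. Both start at the root, and their kernels at node $z$ are $K_z$ and $K'_z$. Then*
$$\mathrm{TV}(\Lambda,\Lambda')^2\le2\sum_{z\text{ not a leaf}}\min\{\Lambda(z),\Lambda'(z)\}\,D^2(K_z,K'_z).$$

*Proof.* Let $\phi(u,v)=2uv/(u+v)$, with $\phi(0,0)=0$. We omit terms with a zero denominator. For $u,v>0$, put $\gamma=u/(u+v)$. For distributions $K,K'$,
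$$1-\frac{\sum_y\phi(uK(y),vK'(y))}{\phi(u,v)}=1-\sum_y\frac{KK'}{\gamma K+(1-\gamma)K'}=\sum_y\frac{\gamma(1-\gamma)(K-K')^2}{\gamma K+(1-\gamma)K'} .$$
The second equality uses $1=\sum_y((1-\gamma)K+\gamma K')$. By Cauchy–Schwarz,
$$\gamma(1-\gamma)(\sqrt K+\sqrt{K'})^2\le\gamma K+(1-\gamma)K'.$$
So the last sum is at most $D^2(K,K')$, and
$$\phi(u,v)-\sum_y\phi(uK(y),vK'(y))\le\phi(u,v)D^2(K,K')\le2\min\{u,v\}D^2(K,K').$$
This also holds when $uv=0$.

Apply it at every internal node with $(u,v)=(\Lambda(z),\Lambda'(z))$. The left sides telescope to
$$1-\sum_{\text{leaves}}\phi(\Lambda,\Lambda')=\frac12\sum_{\text{leaves}}\frac{(\Lambda-\Lambda')^2}{\Lambda+\Lambda'}\ge\mathrm{TV}(\Lambda,\Lambda')^2,$$
where the last step is Cauchy–Schwarz. ∎

For a history $x$, let $y_\pi(x)$ be the product of the action probabilities along $x$, and let $Q(x)$ be the product of the transition probabilities.

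**Lemma 10 (Mixtures).**

1. *The vectors $(y_\pi(\tau))_\tau$ form a polytope. A learner with private random memory is equivalent, in all environments at once, to some policy.*
2. *The vectors $(Q(\tau))_\tau$ of all environments form a convex set. Those with $Q\in\mathcal E(P)$ form the convex hull of the finitely many for which $q$ in (1) is deterministic.*

*Proof.* Part 1 is Kuhn's theorem in sequence form [24]. It applies because the learner remembers its own observations and actions.

For part 2, take environments $Q_i$ and mixture weights $\alpha_i$. Let $\alpha_i(x)\propto\alpha_iQ_i(x)$ be normalized weights, chosen arbitrarily if all terms vanish. Define
$$Q(\cdot|x,a)=\sum_i\alpha_i(x)Q_i(\cdot|x,a).$$
Induction on the length of $x$ gives $Q(x)=\sum_i\alpha_iQ_i(x)$. The weights $\alpha_i(x)$ do not depend on the current action $a$. So if every $Q_i$ has the form (1), then $Q$ does too, with $q(\cdot|x)=\sum_i\alpha_i(x)q_i(\cdot|x)$.

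Conversely, given $q$, draw an action $b(x)\sim q(\cdot|x)$ independently for every history $x$. This defines a random deterministic opponent whose vector has expectation $(Q(\tau))_\tau$. ∎
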